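# The Price of Adaptive Coefficients in Domain Incremental Learning with Memory: Lower Bound and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The UDIL framework of Shi and Wang views replay and distillation methods as one generalization bound with different coefficients, and proposes to learn the coefficients that make the bound tightest. We determine how closely *any* learner can approach that tightest bound. We study one update in binary classification, with a fixed history model, i.i.d. exemplars, and a class of capacity $D$ (a logarithmic bound on its growth function). When the current sample is large enough, the optimal ratio of the learner's excess error to the excess of the tightest bound equals, up to universal constants, an explicit index of the memory allocation. The ratio is constant for balanced memory. With $t$ domains whose memory sizes differ by a factor of at most $\kappa$, its worst value is $\Theta(1+\min\{\sqrt\kappa,(t/D)^{1/4}\})$. The matching algorithm estimates no divergence, but it is not computationally efficient. In contrast, minimizing the bound with plug-in estimates can lose a factor of order $\sqrt{N_t/M}$ even with balanced memory, where $N_t$ and $M$ are the sizes of the current sample and of the memory.

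## 1 Introduction

In domain incremental learning, a learner meets domains one at a time and must keep the total error

$$L(h)=\sum_{i=1}^t\epsilon_i(h)$$

small. At time $t$ it holds a sample of the current domain, a few exemplars of each past domain, and the previous model $H$. It can protect a past domain $i$ by replaying its exemplars, by distilling $H$ on those exemplars, or by distilling $H$ on the current inputs. The last option uses far more data, but it is biased when domain $i$ differs from domain $t$.

Shi and Wang [1] weight these options by coefficients $\gamma_i,\alpha_i,\beta_i$ and prove a bound on $L(h)$ for every fixed choice. They recover ER [4], DER++ [5] and LwF [3] as particular choices. Their method, UDIL, learns the coefficients, with the aim of always reaching the tightest bound in the family.

The best coefficients depend on the divergences between domains, and the learner sees past domains only through its small memory. The tightest bound is therefore a guarantee for an oracle. We ask how much of it a learner can obtain, and find that the answer is governed by how the memory is divided among the domains. In the setting of Sec. 3, our contributions are as follows:

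- We define an *imbalance index* $\Phi$ of the memory sizes. When the current sample is large enough, every learner loses a factor $\Omega(\Phi)$ against the oracle. The loss can reach order $(t/D)^{1/4}$ even when the history model was exactly optimal at every earlier time.
- We give an algorithm that loses only $O(\Phi)$, for every memory allocation and every current sample size. The two bounds match with no logarithmic gap. In particular, with balanced memory the oracle guarantee is attainable up to a constant factor.
- We show that the natural way to adapt, minimizing the 0-1 bound with empirical divergences, can be far from optimal even with balanced memory.

## 2 Related Work

**Theory of Continual Learning.** The bound of [1] builds on the $\mathcal H\Delta\mathcal H$-divergence of Ben-David et al. [2]. Chen, Papadimitriou and Peng [6] prove lower bounds on the number of bits that a continual learner must store. Recent work gives recovery guarantees for replay, distillation and data-dependent weights under dependent tasks [7], and information-theoretic bounds for replay [8]. We know of no earlier result on the optimal ratio to the best coefficients of [1].

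**Adaptation in Multi-Source Learning.** Hanneke and Kpotufe [9] and Hanneke and Xu [10] show that a learner cannot always match an oracle that knows which sources help a target. Chakraborty and Maity [11] define a cost of adaptation as a worst-case ratio to an oracle, as we do. For parameter estimation with equal source sample sizes, they determine it for a fixed number of sources and leave a polynomial gap when that number grows. These works concern the risk on *one* target. For the total risk with a history model, we obtain matching bounds for any number of domains and arbitrary memory sizes.

**Sparse Functional Estimation.** The closest statistical problem is estimating a sum of many means, most of which vanish [12, 13]. For $s$ nonzero means among $n$ Gaussian vectors in $\mathbb R^p$, Collier and Dalalyan [13] place the squared risk between $sp+\min\{s^2,n\}$ and $sp+\min\{s^2,np\}$, up to logarithms. The exponent $1/4$ can be read off by comparing their upper bound with the oracle risk $sp$, although their lower bound does not reach that regime. In our problem the means need not be sparse, because the bound of [1] constrains them on one side only, and the variances depend on the hypothesis. We borrow thresholding from this literature. We also use the second-moment method for sparse mixtures [14], Lepski's principle [15], and selection by pairwise tests [16].

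## 3 Theory: The Price of Adaptive Coefficients

We first turn the tightest bound into a benchmark. We then examine direct minimization of the bound and state the main results. **All proofs are in Appendix A.**

**Problem Setting and Notation.** There are $t\ge2$ domains. Domain $i$ has an input distribution $\mathcal D_i$ and a labeling function $f_i$ with values in $\{0,1\}$. For a class $\mathcal H$, write

$$\epsilon_i(h,h')=\Pr_{\mathcal D_i}[h\ne h'],\qquad \epsilon_i(h)=\epsilon_i(h,f_i),\qquad \Delta_i=\sup_{h,h'\in\mathcal H}|\epsilon_i(h,h')-\epsilon_t(h,h')|.$$

Thus $\Delta_i=\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_i,\mathcal D_t)$. Hats denote empirical versions. Let $L^*=\inf_{\mathcal H}L$, and let $\mathcal E(h)=L(h)-L^*$ be the excess error.

An *instance* consists of the domains and a fixed history model $H\in\mathcal H$. A *learner* receives $H$, a sample of size $N_t$ from domain $t$, and $n_i\ge2$ exemplars from each domain $i<t$. All examples are drawn independently. The learner may be randomized and may output a classifier outside $\mathcal H$. Put $M=\sum_{i<t}n_i$ and $N=N_t+M$.

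Throughout, $D\ge\max\{100,\,8\log N\}$. We say that $\mathcal H$ has *capacity* $D$ if it induces at most $e^{D/8}$ labelings on any $2N$ points. For VC dimension $1\le d\le 2N$, the constant $8d\log(2eN/d)+8\log(2/\delta)$ used in [1] is such a $D$, after raising it to 100 if necessary. We make the usual measurability assumptions.

### 3.1 The Best Fixed Coefficients as a Benchmark

Let $\Omega=\{\alpha_i,\beta_i,\gamma_i\}_{i<t}$ be nonnegative with $\alpha_i+\beta_i+\gamma_i=1$, and let $\bar\beta=\sum_{i<t}\beta_i$. The bound in Theorem 3.4 of [1] is

$$
\begin{aligned}
g(h,\Omega)={}&\hat\epsilon_t(h)+\bar\beta\,\hat\epsilon_t(h,H)+\sum_{i<t}\big[\gamma_i\hat\epsilon_i(h)+\alpha_i\hat\epsilon_i(h,H)+\beta_i\Delta_i+(\alpha_i+\beta_i)\epsilon_i(H)\big]+\sigma(\Omega),\\
\sigma(\Omega)={}&\sqrt{D\Big(\frac{(1+\bar\beta)^2}{N_t}+\sum_{i<t}\frac{(1-\beta_i)^2}{n_i}\Big)}.
\end{aligned}
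$$

**Definition 1 (Oracle Gap).** Let $\bar g(h,\Omega)=\mathbb E\,g(h,\Omega)$. The oracle gap of an instance is
$$G=\inf_{h\in\mathcal H,\ \Omega}\ \bar g(h,\Omega)-L^*.$$

**Lemma 2 (Oracle Guarantee).** *Let $\mathcal H$ have capacity $D$ and fix $\Omega$. With probability at least $1-2e^{-3D/8}$, any minimizer $\hat h$ of $g(\cdot,\Omega)$ satisfies $\mathcal E(\hat h)\le2\big(\inf_h\bar g(h,\Omega)-L^*\big)$.*

Minimizing over $h$ requires neither $\Delta_i$ nor $\epsilon_i(H)$. So a learner that is told only the best coefficients has excess error at most about $2G$.

The **price of adaptive coefficients**, $\mathsf P$, is the infimum of all $c\ge1$ with the following property. For every class of capacity $D$, some learner achieves $\mathcal E(\hat h)\le cG$ with probability at least $1/2$ on every instance. The price depends only on $D$ and the sample sizes.

### 3.2 Naive Adaptation by Minimizing the Bound

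Corollary 3.4.1 of [1] asserts that $L(h)\le\min_\Omega g(h,\Omega)$. This does not follow from the bound for fixed $\Omega$, and it can fail when there are many domains.

For example, let $\mathcal H$ be the two constant functions on $\{0,1\}$. Take uniform inputs, $f_i(x)=x$, $h=H=0$, $n_i=2$ and $N_t=t$, so that the constant of [1] is $O(\log t)$ for fixed $\delta$. Set $\gamma_i=1$ when both exemplars have label 0, and $\beta_i=1$ otherwise. With probability tending to one, $g(h,\Omega)=(3/8+o(1))t$, whereas $L(h)=t/2$.

A second difficulty is that $\Delta_i$ is unknown. The *plug-in rule* replaces $\Delta_i$ and $\epsilon_i(H)$ in $g$ by their empirical versions and minimizes over $(h,\Omega)$. It is the idealized form of UDIL, with exact optimization, 0-1 loss and no learned encoder.

**Proposition 3 (Failure of the Plug-In Rule).** *Suppose $n_i=n\le D/16$ for all $i<t$, and $M,N_t\ge16D$. There are a class of capacity $D$ and an instance on which, with probability at least $3/4$, the plug-in rule has*
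$$\mathcal E(\hat h)\ge\tfrac1{16}\sqrt{N_t/M}\cdot G.$$

In this instance all true divergences are zero. Sampling noise makes every empirical divergence large, and the rule abandons an optimal history model.

### 3.3 A Sharp Price for Every Memory Allocation

**Definition 4 (Imbalance Index).** A number $\varphi\ge1$ is *witnessed* if, for some $n>0$,

- at least $D\varphi^4$ past domains have $n/2<n_i\le n$, and
- at least $D\varphi^4$ past domains have $n_i>\varphi^2n$.

The imbalance index $\Phi$ is the supremum of the witnessed numbers, or 1 if there are none.

**Theorem 5 (Lower Bound).** *Suppose $\Phi>1$ and $N_t\ge t^2\max_in_i$. There is a finite class of capacity $D$ such that every learner, on some instance, has*
$$\mathcal E(\hat h)\ge\tfrac1{100}\,\Phi\,G$$
*with probability at least $3/4$.*

**Theorem 6 (Upper Bound).** *There is a universal constant $C$ such that, for all sample sizes, every class of capacity $D$ and every instance, Algorithm 1 returns $\hat h\in\mathcal H$ with*
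$$\mathcal E(\hat h)\le C\,\Phi\,G$$
*with probability at least $1-e^{-D/8}$.*

**Corollary 7 (The Price).** *If $N_t\ge t^2\max_in_i$, then $\Phi/100\le\mathsf P\le C\Phi$.*

With $\kappa=\max_i n_i/\min_i n_i$, the definition gives $\Phi\le\max\{1,\min\{\sqrt\kappa,(t/2D)^{1/4}\}\}$. Table 1 shows that two tiers of memory attain this order.

**Table 1.** The index for several memory allocations (see Appendix B).

| Allocation | $\Phi$ |
|---|---|
| Balanced: all $n_i$ equal | $1$ |
| Any allocation with $t\le2D$ | $1$ |
| Geometric: $n_i=2^i$ | $1$ |
| Power law in age: $n_i=\lceil n\,(t/(t-i))^a\rceil$, with integer $n$ and $a>0$ | $\Theta_a\big(1+(t/D)^{a/(4a+2)}\big)$ |
| Two equally large tiers, of sizes $n$ and $\kappa n$ | $\Theta\big(1+\min\{\sqrt\kappa,(t/D)^{1/4}\}\big)$ |

The worst case does not rely on a poor history model.

**Theorem 8 (Lower Bound with an Optimal History Model).** *Let $r\ge D$, $\kappa\ge1$ and $n\ge rD$ be integers, and let $t=2r$. Give the first $r$ domains $n$ exemplars each and the next $r-1$ domains $\kappa n$ each, and let $N_t\ge t\kappa n$. There is a class of capacity $D$ such that every learner, on some instance, has*
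$$\mathcal E(\hat h)\ge\tfrac1{100}\min\{\sqrt\kappa,\,(r/D)^{1/4}\}\cdot G$$
*with probability at least $3/4$. In this instance, $H$ is the unique minimizer in $\mathcal H$ of $\sum_{i\le s}\epsilon_i$ for every $s<t$, and $\mathcal D_i=\mathcal D_t$ for all but at most $\sqrt{rD}$ domains.*

**Why Imbalance Matters.** Where the cross-domain bound is tight, every disagreement with $H$ is a new mistake. A good hypothesis must win these mistakes back on the current domain or on domains that the oracle replays. Its total disagreement with $H$ is therefore controlled by the number of replayed domains.

With balanced memory, this disagreement creates no more noise than the oracle already pays for. With unbalanced memory, the oracle can cheaply replay many well-stocked domains. Large disagreement then becomes possible on the poorly stocked ones, and a few shifted domains can hide among them.

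## 4 Method: Attaining the Price without Estimating Divergences

### 4.1 From the Bound to a Pairwise Test

**(1) Candidates.** From each memory take two disjoint halves of size $n_i'=\lfloor n_i/2\rfloor\ge n_i/3$. Let $\mathcal F\subseteq\mathcal H$ contain one hypothesis for each labeling that $\mathcal H$ induces on the current inputs together with the first halves. Then $|\mathcal F|\le e^{D/8}$.

**(2) Mixed Memory.** Independently, with probability $1/2$, replace each exemplar of the second halves by $(x,1-H(x))$, where $x$ is drawn uniformly from the current inputs. Let $Z_i(h,h')$ be the number of mistakes of $h$ minus the number of mistakes of $h'$ on the $i$-th mixed sample. If the cross-domain bound is tight for $h'$ on domain $i$, then the mean of $Z_i(h,h')$ is essentially nonpositive for every $h$.

**(3) Thresholded Comparison.** For a guess $\Gamma$ of the oracle gap, put $b=\Phi D/\Gamma$ and $\psi_b(z)=\operatorname{sign}(z)(|z|-b)_+$. Define the antisymmetric statistic

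$$T_\Gamma(h,h')=\Lambda(h)-\Lambda(h')+\sum_{i<t}\frac{2}{n_i'}\psi_b\big(Z_i(h,h')\big),\qquad \Lambda(h)=\hat\epsilon_t(h)+(t-1)\hat\epsilon_t(h,H).$$

At $b=\infty$ it compares LwF objectives. At $b=0$ it is, like replay, an unbiased estimate of $L(h)-L(h')$ for fixed $h,h'$. A single threshold thus replaces all the coefficients.

**(4) Disagreement Filter.** Let $\hat\rho_i(h)$ be the fraction of the $i$-th mixed sample on which $h\ne H$. Define

$$\omega_i=\min\Big\{\frac{n_i}{b^2},\frac{b^2}{n_i}\Big\},\qquad \hat V_\Gamma(h)=\sum_{i<t}\omega_i\hat\rho_i(h),\qquad \mathcal F_\Gamma=\{h\in\mathcal F:\hat V_\Gamma(h)\le900D\Phi^4\}.$$

This distillation constraint controls the fluctuations of $T_\Gamma$.

### 4.2 The Complete Algorithm

The constant $C_2$ below is universal and is fixed in Appendix A.4. We have not optimized constants.

> **Algorithm 1 (Thresholded Replay for Domain $t$).**
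>
> **Require:** the class $\mathcal H$, its capacity $D$, the history model $H$, the current sample and the memory.
>
> 1. Compute $\Phi$ from the memory sizes. Build $\mathcal F$ and the mixed samples.
> 2. Let $\mathcal G$ be the set of powers of two in $[1/N,\,2t]$.
> 3. Say that $h$ *passes* level $\Gamma\in\mathcal G$ if $h\in\mathcal F_\Gamma$ and $T_\Gamma(h,h')\le C_2\Phi\Gamma$ for all $h'\in\mathcal F_\Gamma$.
> 4. Score each $h\in\mathcal F$ by the highest level that it fails, or 0 if it fails none.
> 5. **Return** a hypothesis of lowest score.

## 5 Conclusion

For a large current sample, the price of not knowing the best coefficients of [1] is the imbalance index of the memory, up to universal constants. Balanced memory keeps this price constant, whereas memory that decays polynomially with age makes it polynomial in $t/D$.

The results have three limitations. First, Algorithm 1 enumerates a cover of $\mathcal H$, and we do not know an efficient version. Second, we analyze one update with $H$ independent of the exemplars. If $|\mathcal H|\le e^{D/16}$, a union bound extends Theorem 6 to data-dependent $H$, with probability $1-e^{-D/16}$. Third, sharpness refers to capacity measured by the growth function. With the VC-based constant of [1], Theorem 6 applies as it stands. Our hard class has VC dimension at most $D/5$, so its VC-based constant is $O(D\log N)$ for $\delta\ge e^{-D}$, and against that looser benchmark the lower bounds lose a factor $O(\sqrt{\log N})$.

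## References

[1] H. Shi and H. Wang. A unified approach to domain incremental learning with memory: Theory and algorithm. *NeurIPS*, 2023.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] Z. Li and D. Hoiem. Learning without forgetting. *IEEE TPAMI*, 2017.

[4] M. Riemer et al. Learning to learn without forgetting by maximizing transfer and minimizing interference. *ICLR*, 2019.

[5] P. Buzzega, M. Boschini, A. Porrello, D. Abati and S. Calderara. Dark experience for general continual learning: a strong, simple baseline. *NeurIPS*, 2020.

[6] X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

[7] L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton and R. Vidal. Recovery guarantees for continual learning of dependent tasks: Memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578, 2026.

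[8] T. Gong, Z. Zhang, W. Wen and Y.-J. Liu. Understanding replay generalization in continual learning: A layer-wise information-theoretic analysis. arXiv:2608.11690, 2026.

[9] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.

[10] S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

[11] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

[12] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

[13] O. Collier and A. S. Dalalyan. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495, 2017.

[14] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

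[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

[16] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 2006.

# Appendix

## A Proofs of Lemmas, Theorems, and Corollaries

### A.1 Auxiliary Results

Define the slack of the cross-domain bound by

$$s_i(h)=\epsilon_t(h,H)+\Delta_i+\epsilon_i(H)-\epsilon_i(h).$$

For $h\in\mathcal H$, the definition of $\Delta_i$ and the triangle inequality give $s_i(h)\ge\epsilon_i(h,H)+\epsilon_i(H)-\epsilon_i(h)\ge0$. Hence

$$\bar g(h,\Omega)\ge L(h)+\sum_{i<t}\beta_is_i(h)+\sigma(\Omega),\tag{1}$$

with equality when all $\alpha_i=0$. In particular, $G\ge\sqrt{D/N_t}\ge1/N$.

The first lemma is the standard symmetrization bound.

**Lemma A.1 (Weighted Uniform Convergence).** *Let $\mathcal H$ have capacity $D$. Take at most $N$ independent examples $(x_j,y_j)$, and let $\phi_j(h)\in[0,w_j]$ be a function of $(x_j,y_j,h(x_j))$. With probability at least $1-2e^{-3D/8}$,*
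$$U:=\sup_{h\in\mathcal H}\Big|\sum_j\big(\phi_j(h)-\mathbb E\phi_j(h)\big)\Big|\le\Big(D\sum_jw_j^2\Big)^{1/2}.$$

*Proof.* Introduce a ghost sample and random signs $\varepsilon_j$. Given both samples, at most $e^{D/8}$ labelings occur. Thus
$$\mathbb Ee^{\lambda U}\le\mathbb E\sup_h e^{\lambda|\sum_j\varepsilon_j(\phi_j(h)-\phi_j'(h))|}\le2e^{D/8}e^{\lambda^2\sum_jw_j^2/2}.$$
Apply Markov's inequality with $\lambda=(D/\sum_jw_j^2)^{1/2}$. ∎

The second lemma is what avoids logarithmic losses. It shows that thresholding creates no downward bias when the mean is nonpositive, and that it suppresses the noise of small samples.

**Lemma A.2 (One-Sided Accuracy of Soft Thresholding).** *Let $\xi_1,\dots,\xi_n\in\{-1,0,1\}$ be i.i.d., with mean $\mu$ and $\Pr[\xi_1\ne0]=\rho$. Let $Z=\sum_j\xi_j$. There is a universal constant $C_0$ such that, for $0<\theta\le b/32$,*
$$\log\mathbb E\exp\Big\{\theta\Big(\mu-\frac{\psi_b(Z)}n\Big)\Big\}\le3\theta\min\Big\{\mu_+,\frac bn\Big\}+C_0\,\rho\,\frac{\theta^2}{b^2}\min\Big\{\frac n{b^2},\frac{b^2}n\Big\}.$$

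*Proof.* Put $\lambda=\theta/n$, $X=n\mu-\psi_b(Z)$ and $W=Z-n\mu$. We must bound $\log\mathbb Ee^{\lambda X}$. Let $\chi(z)=z-\psi_b(z)$, which clips $z$ to $[-b,b]$. Then $\mathbb EX=\mathbb E\chi(Z)$.

Both $\chi$ and $\psi_b$ are odd and nondecreasing. If $\mu\le0$, then $\xi_j$ is stochastically dominated by $-\xi_j$, so $\mathbb E\chi(Z)\le0$. If $\mu>0$, the reverse domination gives $\mathbb E\psi_b(Z)\ge0$. Therefore
$$\mathbb EX\le\min\{n\mu_+,b\}.\tag{2}$$

Let primes denote independent copies. Since $X$ is a 1-Lipschitz function of $Z$,
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb E\cosh\lambda(X-X')\le\mathbb E\cosh\lambda(Z-Z')=\big(\mathbb E\cosh\lambda(\xi_1-\xi_1')\big)^n.\tag{3}$$

*Case 1: $n>b^2/16$.* Here $\lambda\le1/8$. The variable $\xi_1-\xi_1'$ lies in $[-2,2]$ and is nonzero with probability at most $2\rho$. Since $\cosh x-1\le x^2$ for $|x|\le1$, the right side of (3) is at most $e^{8\rho\theta^2/n}$. Combine this with (2) and $b^2/n\le256\min\{n/b^2,b^2/n\}$.

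*Case 2: $n\le b^2/16$ and $|n\mu|>b/2$.* The right side of (3) is at most $e^{2n\lambda^2}$, so
$$\log\mathbb Ee^{\lambda X}\le\lambda(\mathbb EX+b/16).$$
If $\mu>0$, this is at most $17\lambda b/16\le3\lambda\min\{n\mu,b\}$. If $\mu<0$, it is negative, because $\mathbb EX\le\chi(n\mu)+\mathbb E|W|\le-b/2+\sqrt n\le-b/4$.

*Case 3: $n\le b^2/16$ and $|n\mu|\le b/2$.* Write $\psi=\psi_b(Z)$. From $e^y\le1+y+y^2e^{|y|}/2$ with $y=-\lambda\psi$,
$$\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\tfrac12\lambda^2\,\mathbb E\big[\psi^2e^{\lambda|\psi|}\big].$$
If $\psi\ne0$, then $|W|>b/2$ and $|\psi|\le|W|$. Hence $\psi^2e^{\lambda|\psi|}\le16b^{-4}W^6e^{W^2/(16n)}$.

Let $\zeta$ be standard Gaussian. For every integer $k\ge1$, symmetrization and Khintchine's inequality give
$$\mathbb EW^{2k}\le4^k\,\mathbb E\zeta^{2k}\;\mathbb E\Big(\sum_j\xi_j^2\Big)^k\le\rho\,\mathbb E(2\sqrt n\,\zeta)^{2k}.$$
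Expanding the exponential yields $\mathbb E[W^6e^{W^2/(16n)}]\le64\rho n^3\,\mathbb E[\zeta^6e^{\zeta^2/4}]$, and the last expectation is finite. So the second-order term is $O(\rho\theta^2n/b^4)$, and (2) bounds the first-order term. ∎

### A.2 Proofs of Lemma 2 and Proposition 3

**Proof of Lemma 2.** By Lemma A.1, with the stated probability $|g-\bar g|\le\sigma(\Omega)$ on all of $\mathcal H$. By (1), for every $h\in\mathcal H$,
$$L(\hat h)\le g(\hat h,\Omega)\le g(h,\Omega)\le\bar g(h,\Omega)+\sigma(\Omega),$$
and also $\sigma(\Omega)\le\bar g(h,\Omega)-L^*$. ∎

The remaining examples all use one class. Let $K=\lfloor e^{D/8}\rfloor-1\ge e^{D/8}/2$, and let $\mathcal U$ be uniform on $\{0,1\}^K$. Set
$$\mathcal H=\{H,h_1,\dots,h_K\},\qquad H\equiv0,\qquad h_j(x)=x_j.$$
This class has capacity $D$. Any two of its members disagree with probability $1/2$ under $\mathcal U$.

**Proof of Proposition 3.** In every domain draw $x\sim\mathcal U$ together with an independent uniform feature $u\in[0,1]$, which the hypotheses ignore. Put $\eta=\frac18\sqrt{D/M}$. The label is $\mathbf 1\{u<1/2-\eta\}$ in past domains and $\mathbf 1\{u<1/2\}$ in the current domain.

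Then $H$ is optimal, and every $h_j$ has excess error $(t-1)\eta\ge\frac t{16}\sqrt{D/M}$. Taking $h=H$ and all $\beta_i=1$ gives $G\le t\sqrt{D/N_t}$. It suffices to show that the rule outputs $H$ with probability at most $1/4$.

*All empirical divergences are large.* For each $i<t$, some coordinate vanishes on all $n$ exemplars, except with probability $\exp(-K2^{-n})\le e^{-D}$. By Lemma A.1, $\hat\epsilon_t(h_j,H)\ge1/2-\sqrt{D/N_t}\ge1/4$ for all $j$, except with probability $2e^{-3D/8}$. So with probability at least $0.99$, every $\hat\Delta_i\ge1/4\ge\sqrt{D/M}$.

Let $\Omega_0$ have all $\gamma_i=1$. Cauchy–Schwarz gives $\sum_{i<t}(1-\beta_i)^2/n\ge(t-1-\bar\beta)^2/M$, and hence $\sigma(\Omega)\ge\sigma(\Omega_0)-\bar\beta\sqrt{D/M}$. On the event above, the plug-in objective at $(H,\Omega)$ is
$$\hat L(H)+\sum_{i<t}\beta_i\hat\Delta_i+\sigma(\Omega)\ge\hat L(H)+\sigma(\Omega_0).$$
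At $(h_j,\Omega_0)$ it is $\hat L(h_j)+\sigma(\Omega_0)$. So the rule can output $H$ only on the event $E$ that $H$ minimizes $\hat L$.

*The event $E$ is unlikely.* First take $\eta=0$. The mistake indicators of the $K+1$ hypotheses are then independent fair bits, so $H$ is the strict minimizer with probability at most $1/(K+1)$.

To handle ties, let $Y\sim\mathrm{Bin}(N_t,1/2)$ count the mistakes of $H$ on the current sample, and condition on all other mistake indicators. A tie for the minimum occurs for at most one value $Y=y$. If $y>N_t/4$, then $\Pr[Y=y]\le3\Pr[Y=y-1]$, and $Y=y-1$ makes $H$ the strict minimizer. Otherwise $\Pr[Y=y]\le e^{-N_t/8}$. Thus, at $\eta=0$,
$$\Pr[E]\le4/(K+1)+e^{-2D}\le5e^{-D/8}.$$

The event $E$ depends only on the pairs (coordinates $x$, label). For our $\eta$, their likelihood ratio against $\eta=0$ has second moment $(1+4\eta^2)^M\le e^{D/16}$. By Cauchy–Schwarz, $\Pr[E]\le(5e^{-D/16})^{1/2}<0.1$. ∎

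### A.3 Proofs of the Lower Bounds

For $n\ge2$, put $\eta=1/(3\sqrt n)$. Let $\mathcal U_j$ have density $1-2\eta(2x_j-1)$ with respect to $\mathcal U$. Under $\mathcal U_j$, coordinate $j$ equals 1 with probability $1/2-\eta$.

Fix disjoint sets $A\subseteq[t]$ and $B\subseteq[t-1]$ with $|A|=|B|=r\ge D$ and $n_i\le n$ for $i\in B$. For $J\in[K]$ and $I\subseteq B$, define the instance $(J,I)$ as follows.

| Domains | Inputs | Label |
|---|---|---|
| $A$ | $\mathcal U$ | 1 |
| $B\setminus I$ | $\mathcal U$ | 0 |
| $I$ | $\mathcal U_J$ | 0 |
| all others | point mass at $x=0$ | 0 |

**Lemma A.3 (Hidden Shift).** *In the instance $(J,I)$, the hypothesis $h_J$ is optimal. For every learner there is a pair $(J,I)$ with $|I|\le\frac38\sqrt{rD}$ on which $\mathcal E(\hat h)\ge\frac1{48}\sqrt{rD/n}$ with probability at least $3/4$.*

*Proof.* For any classifier $f$, let $c_j(f)=\mathbb E_{\mathcal U}[(2f-1)(2x_j-1)]$. The domains in $A\cup B$ contribute exactly $r-|I|\eta\,c_J(f)$ to $L(f)$. Since $c_J(h_J)=1$ and $h_J$ makes no mistake on the other domains, $h_J$ is optimal and
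$$\mathcal E(f)\ge|I|\,\eta\,(1-c_J(f)).\tag{4}$$
By Bessel's inequality, at most four indices $j$ have $c_j(f)\ge1/2$.

Draw $J$ uniformly. Put each $i\in B$ in $I$ independently with probability $q=\frac14\sqrt{D/r}$. Let $P_1$ be the joint law of $J$, the data and the learner's randomness, and let $P_0$ be this law when $I=\emptyset$. Let $E=\{c_J(\hat h)\ge1/2\}$.

Under $P_0$ the output is independent of $J$, so $P_0(E)\le4/K$. Given $J$, the domains are independent, and $(1+4\eta^2)^{n_i}\le e^{4/9}<2$ for $i\in B$. Hence
$$\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\prod_{i\in B}\Big(1+q^2\big((1+4\eta^2)^{n_i}-1\big)\Big)\le e^{rq^2}=e^{D/16}.$$
By Cauchy–Schwarz, $P_1(E)\le(8e^{-D/16})^{1/2}\le0.13$.

Now $\mathbb E|I|=\frac14\sqrt{rD}\ge25$. By Chebyshev's inequality, $\frac18\sqrt{rD}\le|I|\le\frac38\sqrt{rD}$ with probability at least $0.84$. For some fixed pair $(J,I)$ in this range, $E$ therefore has probability at most $0.13/0.84<1/4$. Outside $E$, inequality (4) gives the claim. ∎

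We bound the oracle gap using $h=h_J$, with $\gamma_i=1$ on the past domains in $A\cup I$ and $\beta_i=1$ on the other past domains. If $s_i(h_J)=0$ whenever $\beta_i=1$, then the equality case of (1) gives
$$G^2\le D\Big(\frac{t^2}{N_t}+\sum_{i\in A\cup I,\ i<t}\frac1{n_i}\Big).\tag{5}$$

**Proof of Theorem 5.** Choose a witnessed $\varphi\ge0.9\Phi$, with its number $n$, and let $r=\lceil D\varphi^4\rceil$. Let $B$ consist of $r$ past domains with $n/2<n_i\le n$. Let $A$ consist of $r$ past domains with $n_i>\varphi^2n$.

The current domain is the point mass. For $i\in B\setminus I$ we have $\epsilon_t(h_J,H)=\epsilon_i(H)=0$ and $\Delta_i=\epsilon_i(h_J)=1/2$, so $s_i(h_J)=0$. For past domains outside $A\cup B$, every term of $s_i(h_J)$ vanishes. Since $\sqrt{rD}\le r/\varphi^2$, (5) gives
$$G^2\le\frac{D}{\varphi^2n}\Big(1+r+\frac34r\Big)\le\frac{2rD}{\varphi^2n}.$$
By Lemma A.3, $\mathcal E(\hat h)/G\ge\varphi/(48\sqrt2)\ge\Phi/100$ with probability at least $3/4$. ∎

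**Proof of Theorem 8.** Take $B=\{1,\dots,r\}$ and $A=\{r+1,\dots,t\}$. Every domain outside $I$, including the current one, has inputs $\mathcal U$. For $i\in B\setminus I$ we have $\Delta_i=\epsilon_i(H)=0$ and $\epsilon_t(h_J,H)=\epsilon_i(h_J)=1/2$, so $s_i(h_J)=0$. With $\varphi=\min\{\sqrt\kappa,(r/D)^{1/4}\}$, (5) gives
$$G^2\le D\Big(\frac{3r}{\kappa n}+\frac{3\sqrt{rD}}{8n}\Big)\le\frac{4rD}{\varphi^2n}.$$
Lemma A.3 then yields $\mathcal E(\hat h)/G\ge\varphi/96$ with probability at least $3/4$.

It remains to check that $H$ is optimal on every proper prefix. On the first $s\le r$ domains, only $H$ has zero error. On the first $r+a$ domains, with $1\le a\le r-1$, the total error of $H$ is $a$. That of any $h_j$ is at least $(r+a)/2-|I|\eta$, which exceeds $a$ because $|I|\eta\le\frac18\sqrt{rD/n}\le\frac18$. ∎

### A.4 Proofs of Theorem 6 and Corollary 7

If $G\ge t$, Theorem 6 is trivial. Otherwise $\mathcal G$ contains a level $\Gamma_0\in[G,2G)$. Note that $|\mathcal G|\le2N\le2e^{D/8}$.

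**Step 1: Rounding the oracle.** Choose $(h_0,\Omega)$ with $\bar g(h_0,\Omega)-L^*\le2G$. Let $S=\{i<t:\beta_i\ge1/2\}$ and $R=[t-1]\setminus S$. Define
$$F(h)=\mathcal E(h)+\sum_{i\in S}s_i(h),\qquad \sigma^2=D\Big(\frac{(1+|S|)^2}{N_t}+\sum_{i\in R}\frac1{n_i}\Big),\qquad \tau=\sqrt{D/N_t}.$$
Since $\sigma\le2\sigma(\Omega)$, (1) gives $F(h_0)+\sigma\le4G$. Also $(1+|S|)\tau\le\sigma$.

Up to an additive constant, $F(h)=\epsilon_t(h)+|S|\epsilon_t(h,H)+\sum_{i\in R}\epsilon_i(h)$. Let $\hat F$ be its empirical version on the current sample and the first halves. Three applications of Lemma A.1 show that, with probability at least $1-6e^{-3D/8}$, every $h\in\mathcal H$ satisfies
$$|\hat F(h)-F(h)|\le\sqrt3\sigma,\qquad|\hat\epsilon_t(h)-\epsilon_t(h)|\le\tau,\qquad|\hat\epsilon_t(h,H)-\epsilon_t(h,H)|\le\tau.$$

Condition on a current sample and first halves with these properties. Let $h^\circ\in\mathcal F$ be the representative of $h_0$. Then $F(h^\circ)\le F(h_0)+2\sqrt3\sigma$, so
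$$F(h^\circ)+\sigma\le18G,\qquad\sigma\le4G.\tag{6}$$
Both $\mathcal F$ and $h^\circ$ are now fixed. The mixed examples are independent, and they are identically distributed within each domain.

**Step 2: The disagreement budget.** Let $\rho_i(h)=\mathbb E\hat\rho_i(h)=\frac12\epsilon_i(h,H)+\frac12\hat\epsilon_t(h,H)$. For $i\in S$,
$$\rho_i(h)-\tau\le\epsilon_t(h,H)+\Delta_i=s_i(h)+\epsilon_i(h)-\epsilon_i(H).$$
Moreover,
$$\sum_{i\in S}[\epsilon_i(h)-\epsilon_i(H)]\le L(h)-L(H)+|R|+1\le\mathcal E(h)+|R|+1.$$
Using $\rho_i\le1$ on $R$, and then (6), we obtain
$$\sum_{i<t}\rho_i(h^\circ)\le18G+2|R|+1.\tag{7}$$

**Step 3: Using the index.** Let $V_\Gamma(h)=\sum_{i<t}\omega_i\rho_i(h)$. We claim that
$$V_\Gamma(h^\circ)\le448D\Phi^4\qquad\text{for all }\Gamma\ge G.\tag{8}$$

Put $r=16D\Phi^4$. Group the past domains into bands $2^{j-1}<n_i\le2^j$, and call a band *crowded* if it has at least $r$ members. The uncrowded bands contribute at most
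$$r\sum_j2\min\{2^j/b^2,\,b^2/2^j\}\le8r.$$

If crowded bands exist, let $(n/2,n]$ be the lowest, so $n\ge2$. On all crowded bands, $\omega_i\le\bar\omega:=\min\{1,2b^2/n\}$. Note that $\bar\omega\le b$.

The number $2\Phi$ is not witnessed, so fewer than $r$ domains have $n_i>4\Phi^2n$. Since $\sum_{i\in R}1/n_i\le\sigma^2/D$, it follows that $|R|\le r+4\Phi^2n\sigma^2/D$. With $b=\Phi D/\Gamma$ and $\sigma\le4\Gamma$,
$$\bar\omega|R|\le r+8\Phi^2b^2\sigma^2/D\le9r,\qquad \bar\omega(18G+1)\le18\Phi D+1\le2r.$$
By (7), the crowded bands contribute at most $20r$. The total is at most $28r$, which proves (8).

**Step 4: The filter.** Fix $h\in\mathcal F$ and $\Gamma\in\mathcal G$ with $\Gamma\ge G$. The variable $\hat V=\hat V_\Gamma(h)$ is a sum of independent $[0,1]$-valued variables, with mean $V=V_\Gamma(h)$. So $\mathbb Ee^{\hat V}\le e^{2V}$ and $\mathbb Ee^{-\hat V}\le e^{-V/2}$. Except with probability $2e^{-D}$,
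$$\hat V_\Gamma(h)\le2V_\Gamma(h)+D,\qquad V_\Gamma(h)\le2\hat V_\Gamma(h)+2D.\tag{9}$$

**Step 5: The comparison.** For the same $h$ and $\Gamma$, write $Z_i=Z_i(h,h^\circ)$. It is a sum of $n_i'$ i.i.d. variables in $\{-1,0,1\}$. Each is nonzero with probability at most $\rho_i(h)+\rho_i(h^\circ)$, and its mean $\mu_i$ satisfies
$$2\mu_i=[\epsilon_i(h)-\hat\epsilon_t(h,H)]-[\epsilon_i(h^\circ)-\hat\epsilon_t(h^\circ,H)].$$
Summing over $i<t$, the distillation terms cancel against those in $\Lambda$, and so
$$\Lambda(h)-\Lambda(h^\circ)+2\sum_{i<t}\mu_i\ge L(h)-L(h^\circ)-2\tau.\tag{10}$$

The same formula gives $2\mu_i\le s_i(h^\circ)-s_i(h)+2\tau\le s_i(h^\circ)+2\tau$. We use this on $S$, and the bound $b/n_i'\le3b/n_i$ on $R$:
$$\sum_{i<t}\min\{(\mu_i)_+,\,b/n_i'\}\le F(h^\circ)+\sigma+3b\sigma^2/D\le66\,\Phi\Gamma.$$

Apply Lemma A.2 to each domain with $\theta=b/(32\Phi^2)$. Here $\min\{n_i'/b^2,b^2/n_i'\}\le3\omega_i$ and $D/\theta=32\Phi\Gamma$. By independence and Markov's inequality, except with probability $e^{-D}$,
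$$\sum_{i<t}\Big(\mu_i-\frac{\psi_b(Z_i)}{n_i'}\Big)\le230\,\Phi\Gamma+\frac{3C_0\Gamma}{32\Phi^3D}\big(V_\Gamma(h)+V_\Gamma(h^\circ)\big).\tag{11}$$

**Step 6: Selection.** Take a union bound over $h\in\mathcal F$ and the levels $\Gamma\ge G$. Including Step 1, the failure probability is at most
$$6e^{-3D/8}+3|\mathcal F||\mathcal G|e^{-D}\le e^{-D/8}.$$

On the remaining event, consider any level $\Gamma\ge\Gamma_0$. By (8) and (9), $h^\circ\in\mathcal F_\Gamma$, and every $h\in\mathcal F_\Gamma$ has $V_\Gamma(h)\le1802D\Phi^4$. Since $\tau\le4\Gamma$, (10) and (11) give
$$T_\Gamma(h,h^\circ)\ge L(h)-L(h^\circ)-C_1\Phi\Gamma\qquad\text{for all }h\in\mathcal F_\Gamma,\tag{12}$$
where $C_1=468+422C_0$. Set $C_2=C_1+18$.

By antisymmetry, (12) and (6), every $h\in\mathcal F_\Gamma$ satisfies
$$T_\Gamma(h^\circ,h)\le\mathcal E(h^\circ)+C_1\Phi\Gamma\le C_2\Phi\Gamma.$$
So $h^\circ$ passes all levels $\Gamma\ge\Gamma_0$, and hence so does the output $\hat h$. In particular, $\hat h\in\mathcal F_{\Gamma_0}$ and $T_{\Gamma_0}(\hat h,h^\circ)\le C_2\Phi\Gamma_0$. Applying (12) to $\hat h$,
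$$\mathcal E(\hat h)\le\mathcal E(h^\circ)+(C_1+C_2)\Phi\Gamma_0\le(18+2C_1+2C_2)\,\Phi G.$$
This proves Theorem 6. Corollary 7 follows from Theorems 5 and 6, together with $\mathsf P\ge1$ when $\Phi=1$. ∎

## B The Index of the Allocations in Table 1

The two groups in Definition 4 are disjoint and nonempty. Every witnessed $\varphi$ therefore satisfies $\varphi^2<\kappa$ and $2D\varphi^4\le t-1$. This gives the first two rows and the upper bound in the last row.

For two tiers, every $\varphi\ge1$ with $\varphi^2<\kappa$ and $D\varphi^4\le(t-1)/2$ is witnessed at the smaller size. For the geometric allocation, an interval $(n/2,n]$ contains at most one memory size, so nothing is witnessed.

For the power law, $n<n_i\le2n(t/(t-i))^a$. If $\varphi$ is witnessed, then at least $D\varphi^4$ domains have $n_i>\varphi^2n$, which forces $D\varphi^4\le t(2/\varphi^2)^{1/a}$.

Conversely, the domains with $i\le t(1-2^{-1/a})$ have $n<n_i\le2n$, and those with $t-i<t(2\varphi^2)^{-1/a}$ have $n_i>2\varphi^2n$. Both groups have at least $c_at\varphi^{-2/a}-1$ members, for some $c_a>0$. So $\varphi\ge1$ is witnessed whenever $2D\varphi^4\le c_at\varphi^{-2/a}$. Solving the two inequalities for $\varphi$ gives the exponent $a/(4a+2)$.
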